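# A Short Proof that Nested Differences Can Be Learned under Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer proved that nested differences of an intersection-closed class of VC-dimension $d$ can be PAC-learned efficiently at every malicious noise rate below $\epsilon/(4d)$, however many shells the target has. We give a shorter, self-contained proof of this theorem, with no loss in the constants. Its combinatorial part is a single parity argument. The proof shows that the first of the two phases of Auer's algorithm can be dropped and that a smaller sample suffices. The same argument gives short proofs of his upper and lower bounds for on-line learning.

## 1 Introduction and preliminaries

Our subject is the main theorem of Auer [3, Theorem 2.1] on learning nested differences from noisy examples. We prove it by following how deep a set of points lies inside the target concept. Taking the closure does not change this depth, and a correct label determines its parity (Lemma 1.2). From this we deduce that, for a target with $K$ shells and a sample with $N$ noisy examples, the learner misclassifies at most $d(4N+K)$ examples of the sample *as it was before the noise* (Lemma 2.3). Standard uniform convergence then gives the theorem.

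No lemma of [3] is assumed. Besides Chebyshev's inequality we use two textbook facts.

* *Hoeffding's inequality* [8]. If $Z$ is a sum of $n$ independent random variables, each confined to an interval of length $c$, then $\Pr\{Z\ge \mathbf{E}Z+t\}\le \exp(-2t^2/(nc^2))$ for $t>0$.
* *Sauer's lemma* [10]. A class of VC-dimension at most $D$ induces at most $\sum_{i\le D}\binom ni$ labelings of $n$ points.

As is customary, the events we consider are assumed to be measurable.

### 1.1 Learning models

A concept is a subset $C$ of a domain $X$. We write $C(x)=+$ if $x\in C$ and $C(x)=-$ otherwise.

In the malicious PAC model [9], in the form used in [3], points $x_1,\dots,x_m$ are drawn independently from a distribution $\mathcal D$ and labeled by the target $C$. We call these the *original examples*. Each of them, independently with probability at most $\eta$, is replaced by a *noisy* example of an adversary's choice. The adversary may see the whole sample. A hypothesis $H$ is *$\epsilon$-close* to $C$ if $\mathcal D\{x:H(x)\ne C(x)\}<\epsilon$. An algorithm *$(\epsilon,\delta)$-learns* a class if its output is $\epsilon$-close to the target with probability at least $1-\delta$, for every target in the class, every $\mathcal D$ and every adversary.

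The on-line model [1] is needed only in Section 3. In each trial a deterministic learner proposes a hypothesis $H$ and is given a counterexample $(x,l)$ with $l\ne H(x)$. The counterexample is noisy if $l\neq C(x)$. We write $\mathrm{MB}(A,\mathcal F,N)$ for the largest number of counterexamples that algorithm $A$ can receive when the target is in $\mathcal F$ and at most $N$ of them are noisy.

### 1.2 Intersection-closed classes

Throughout, $\mathcal C$ is a class that contains $\emptyset$ and is closed under arbitrary intersections, the empty intersection being $X$. Its VC-dimension is $d$. The *closure* $\mathrm{CL}(A)$ is the smallest member of $\mathcal C$ containing $A$. A *basis* of a finite set $A$ is a minimal subset with the same closure. It is empty only if $A$ is empty.

Samples are multisets. The closure of a collection of examples is the closure of their points, and a basis is again a minimal subcollection with the same closure.

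**Lemma 1.1** (Helmbold, Sloan and Warmuth [7]) *Every basis has at most $d$ elements.*

**Proof.** Let $B$ be a basis and $A\subseteq B$. A point of $B\setminus A$ lying in $\mathrm{CL}(A)$ could be dropped from $B$. Hence $\mathrm{CL}(A)\cap B=A$, and $B$ is shattered. □

### 1.3 Nested differences

Let $\ell_i=+$ for odd $i$ and $\ell_i=-$ for even $i$. The *nested difference* with *shells* $C_1,\dots,C_K\in\mathcal C$ is
$$C=\langle C_1,\dots,C_K\rangle=C_1\setminus(C_2\setminus\cdots(C_{K-1}\setminus C_K)).$$
These concepts form the class $\mathcal C^{(K)}$, and $\mathcal C^{(*)}=\bigcup_K\mathcal C^{(K)}$.

Fix such a $C$. The *depth* $\rho(A)$ of a nonempty set $A$ is the largest $j\in\{0,\dots,K\}$ with $A\subseteq C_1\cap\dots\cap C_j$. Thus $C(x)=\ell_{\rho(\{x\})}$, and the depth of a set is the least depth of one of its points.

A *chain* is a sequence of nonempty sets $B_1,\dots,B_n\subseteq X$ with $B_{i+1}\subseteq\mathrm{CL}(B_i)$ for $i<n$. We call $B_i$ *faulty* if $C(x)\ne\ell_i$ for some $x\in B_i$.

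**Lemma 1.2** *A chain with at most $\nu$ faulty members has length $n\le K+2\nu$.*

**Proof.** Put $r_0=0$ and $r_i=\rho(B_i)$. If $C_1\cap\dots\cap C_j$ contains $B_i$, then it contains $\mathrm{CL}(B_i)$ and hence $B_{i+1}$. So
$$0=r_0\le r_1\le\dots\le r_n\le K,$$
and $r_i>r_{i-1}$ holds for at most $K$ indices $i$. Unless $B_i$ is faulty, $r_i\equiv i\pmod 2$. So $r_i=r_{i-1}$ requires $B_i$ or $B_{i-1}$ to be a faulty member, and this holds for at most $2\nu$ indices. □

The case $\nu=0$ contains two known facts, from [7] and [3] respectively.

**Corollary 1.3**

*(a) The VC-dimension of $\mathcal C^{(K)}$ is at most $dK$.*

*(b) If two nonempty sets $A,A'$ have the same closure, then no concept in $\mathcal C^{(*)}$ is positive on all of $A$ and negative on all of $A'$.*

**Proof.** (a) From a finite set of more than $dK$ points remove a basis $B_1$, then a basis $B_2$ of the rest, and so on. By Lemma 1.1 this yields a chain of $K+1$ disjoint sets. By Lemma 1.2 no concept in $\mathcal C^{(K)}$ gives every $B_i$ the label $\ell_i$.

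(b) Otherwise $A,A',A,A',\dots$ would give arbitrarily long chains without a faulty member. □

## 2 Nested differences in the malicious PAC model

The algorithm in Figure 1 removes a basis of the positive examples, then a basis of the negative examples inside its closure, and so on. If this produces too many shells, it starts again on the examples that remain. We call it Peel. It is the second phase of Auer's algorithm RobustInclusionExclusion, written with empty shells allowed.

```
Input: a sample R and the number K.
REPEAT                                         (one "pass")
    H_0 := X
    FOR i = 1, ..., 2K+2 DO
        B_i := a basis of the examples in R that have
               label ℓ_i and lie in H_{i-1}
        H_i := CL(B_i)
        delete B_i from R
UNTIL H_{2K+1} is empty
OUTPUT <H_1, ..., H_{2K}>
```

*Figure 1: Algorithm Peel.*

RobustInclusionExclusion runs the following first phase before Peel. Let $T_0$ and $T_1$ be the negative and the positive examples in $R$. For $i\ge2$ let $T_i$ be the examples in $R$ that have label $\ell_i$ and lie in $\mathrm{CL}(T_{i-1})$. The sets $T_1,T_2,\dots$ are computed in turn. If $T_i$ is empty, the phase ends. If instead $\mathrm{CL}(T_i)=\mathrm{CL}(T_{i-1})$, a basis of each of these two sets is deleted from $R$ and the phase starts over. This phase turns out to be unnecessary, but we cover it in order to obtain Auer's theorem as he stated it.

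**Theorem 2.1** *Let $\mathcal C$ be intersection-closed with VC-dimension $d<\infty$. Let $K\ge1$, $\epsilon,\delta>0$, and $\eta=\frac{\epsilon}{4d}-\alpha$ with $0<\alpha\le\frac{\epsilon}{4d}$. From a sample of size*
$$m\ \ge\ \max\left\{\frac{16\epsilon}{\alpha^2}\Big(2dK\ln\frac{48\epsilon}{\alpha^2}+\ln\frac8\delta\Big),\ \frac{8}{\alpha^2}\ln\frac2\delta\right\},$$
*both* RobustInclusionExclusion *and* Peel *$(\epsilon,\delta)$-learn $\mathcal C^{(K)}$ at malicious noise rate $\eta$. Their hypotheses lie in $\mathcal C^{(2K)}$. Their running time is polynomial in $m$ and in the cost of computing the closure and a basis of $m$ points.*

**Remark 2.2** The proof needs only condition (1) below in place of the first term of the maximum, which saves a factor of at least $2d^2$ in that term. It also uses nothing about the noise except the distribution of the number of noisy examples. It therefore covers nasty noise [5], where the adversary chooses which examples to replace.

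### 2.1 Proof of Theorem 2.1

The first step involves no probability.

**Lemma 2.3** *If the target is in $\mathcal C^{(K)}$ and $N$ examples are noisy, then the output $H$ of either algorithm misclassifies at most $d(4N+K)$ of the $m$ original examples.*

**Proof.** We first show that $H$ agrees with every example $(x,l)$ that is never deleted. In the last pass $X=H_0\supseteq H_1\supseteq\dots\supseteq H_{2K+1}=\emptyset$. So $x\in H_{i-1}\setminus H_i$ for some $i$, and $H(x)=\ell_{i-1}$. If $l$ were $\ell_i$, the choice of $B_i$ would put $x$ into $H_i$. Hence $l=H(x)$.

Next we count the deleted examples. The nonempty bases of a pass form a chain, and each faulty one contains a noisy example. If the pass deletes $n$ nonempty bases and $\nu$ noisy examples, Lemma 1.2 gives
$$n\le K+2\nu .$$
Every pass but the last has $K<n/2$, and hence $n\le4\nu$. The bound $n\le 4\nu$ also holds for each deletion in the first phase, where $n=2$ and, by Corollary 1.3(b), $\nu\ge1$.

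Let $N'$ be the total number of noisy examples deleted. Summing, at most $4N'+K$ nonempty bases are deleted, and so at most $d(4N'+K)$ examples. An original example can be misclassified only if the example in its position was deleted or is one of the $N-N'$ remaining noisy ones. This makes at most $d(4N'+K)+N-N'\le d(4N+K)$ errors. □

The second step is a standard uniform convergence bound, of the kind that [3] quotes from [2]. For completeness we prove it, by the double-sample argument of Vapnik and Chervonenkis [11].

**Lemma 2.4** *Let $\mathcal H$ have VC-dimension at most $D$. Let $0<2\gamma\le\epsilon\le1$, $0<\delta<1$, $q=\epsilon/\gamma^2$, and*
$$m\ \ge\ 8q\Big(D\ln(16q)+\ln\frac4\delta\Big).\tag{1}$$
*With probability at least $1-\delta/2$, every $H\in\mathcal H$ that misclassifies at most $(\epsilon-2\gamma)m$ of the $m$ original examples is $\epsilon$-close to the target.*

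**Proof.** Draw a second, independent sample of size $m$. Let $a$ and $b$ be the numbers of errors of $H$ on the first and the second sample. Call $H$ *deceptive* if $a\le(\epsilon-2\gamma)m$ and $b\ge(\epsilon-\gamma)m$.

For a fixed $H$ that is not $\epsilon$-close, $b$ stochastically dominates a binomial variable with parameters $m,\epsilon$. Chebyshev's inequality gives $\Pr\{b<(\epsilon-\gamma)m\}\le q/m\le\frac12$. So the failure probability in the lemma is at most twice the probability that some $H$ is deceptive.

Now exchange the $i$-th points of the two samples with probability $\frac12$, independently for each $i$. This preserves the joint distribution. Fix the $m$ pairs of points and $H$. Then $s=a+b$ is fixed, and $t=b-a$ is a sum of at most $s$ independent uniform signs. If $H$ is deceptive, then $t\ge\gamma m$ and
$$s=2a+t\le 2(\epsilon-2\gamma)\,\frac t\gamma+t\le\frac{2\epsilon t}{\gamma},$$
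so $t>0$ and $t^2\ge sm/(2q)$. By Hoeffding's inequality this has probability at most $e^{-m/(4q)}$.

By Sauer's lemma, the number of labelings that $\mathcal H$ induces on the $2m$ points is at most
$$\sum_{i\le D}\binom{2m}{i}\le(16q)^D\Big(1+\frac1{16q}\Big)^{2m}\le(16q)^De^{m/(8q)}.$$
The failure probability is therefore at most $2(16q)^De^{-m/(8q)}\le\delta/2$. □

We now prove the theorem. For the learning guarantee we may assume $\epsilon\le1$ and $\delta<1$. By Hoeffding's inequality, $N\le(\eta+\alpha/4)m$ except with probability $e^{-\alpha^2m/8}\le\delta/2$. The bound on $m$ implies $K\le\alpha m$. So by Lemma 2.3 the number of misclassified original examples is at most
$$4d(\eta+\alpha/4)m+d\alpha m=(\epsilon-2d\alpha)m .$$
Apply Lemma 2.4 with $\mathcal H=\mathcal C^{(2K)}$, $\gamma=d\alpha$ and, by Corollary 1.3(a), $D=2dK$. Condition (1) holds because $q\le\epsilon/\alpha^2$. Hence the output is $\epsilon$-close to the target with probability at least $1-\delta$.

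As for the running time, $K\le m$ and every pass but the last deletes an example. The first phase starts over at most $m$ times. Between restarts it takes at most $m+1$ steps, since the closures of $T_1,T_2,\dots$ contain strictly fewer and fewer sample points. □

### 2.2 Discussion and related results

The noise-free theory is due to Helmbold, Sloan and Warmuth [7]. Auer and Cesa-Bianchi [4] treated noise for a single shell. For $K$ shells, the general reduction of Kearns and Li [9] tolerates a noise rate of order $\epsilon/(dK)$, and Auer's theorem removes the factor $K$. His proof is the only earlier one known to us.

The algorithm, the inequality $n\le K+2\nu$, and the idea of charging deletions to noisy examples are Auer's. The noise-free form of the parity argument belongs to the theory of Hausdorff's difference hierarchy. For chains of single elements it appears in Carton, Perrin and Pin [6, proof of Proposition 7.3]. Comparing a hypothesis with the uncorrupted sample is a familiar device in work on nasty noise [5].

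The present proof is simpler than the one in [3] in three respects.

1. In [3] the chain inequality is obtained by recursively selecting indices of prescribed parity and counting noisy sets in the gaps between them. A normal form, a lemma on equal closures and a quoted VC-dimension bound are needed in addition. Here one monotone sequence of depths gives the inequality. The statements on equal closures and on the VC-dimension follow from its case $\nu=0$, and no normal form is used.
2. Lemma 2.3 does not need the sample to be consistent with any nested difference. The first phase, whose purpose is to make it so, can be omitted together with Corollary 1.3(b).
3. In [3] errors are counted on the uncorrupted subsample, whose size $m-N$ is random. This calls for conditioning, a lower bound on $m-N$, and an estimate of a quotient whose verification is left to the reader. Counting on all $m$ original examples replaces these by one linear identity.

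## 3 Nested differences in the on-line model

This section is not needed for Theorem 2.1. It shows that Lemma 1.2 also yields the other two theorems of [3].

The Closure Algorithm proposes the closure of the positive counterexamples received so far. Its noise-free mistake bound $M(\mathcal C)$ is the largest length $k$ of a sequence $\emptyset=D_0\subsetneq D_1\subsetneq\dots\subsetneq D_k$ in $\mathcal C$. Indeed, its hypotheses form such a sequence. Conversely, points $x_i\in D_i\setminus D_{i-1}$ are successive counterexamples for the target $D_k$.

Auer's algorithm XInclusionExclusion keeps sets $S_1,S_2,\dots$, all initially empty. It proposes $\langle\mathrm{CL}(S_1),\dots,\mathrm{CL}(S_n)\rangle$, where $S_1,\dots,S_n$ are the nonempty ones. It adds the point $x$ of each counterexample to the first $S_i$ with $x\notin\mathrm{CL}(S_i)$.

**Theorem 3.1** *For $2\le K\le M=M(\mathcal C)$ and $N\ge0$,*
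$$\mathrm{MB}(\mathrm{XInclusionExclusion},\mathcal C^{(K)},N)\le(2N+K)M-\binom K2 .$$
*The hypotheses lie in $\mathcal C^{(K+2N)}$. The running time is polynomial in $K$, $N$ and the worst-case total running time of the Closure Algorithm on $\mathcal C$.*

**Theorem 3.2** *For each $M\ge2$ there is an intersection-closed class $\mathcal C$ with $M(\mathcal C)=M$ and the following property. For all $2\le K\le M$ and $N\ge0$, every algorithm $A$ with hypotheses in $\mathcal C^{(*)}$ has*
$$\mathrm{MB}(A,\mathcal C^{(K)},N)\ge(2N+K)M-\binom K2 .$$

**Proof of Theorem 3.1.** A point added to $S_i$ had been classified $\ell_{i-1}$, so it arrived with label $\ell_i$. The closures only grow. Hence $S_1,\dots,S_n$ is always a chain with at most $N$ faulty members, and $n\le K+2N$.

Every addition to $S_i$ enlarges $\mathrm{CL}(S_i)$, so $|S_i|\le M$. By the proof of Lemma 1.2, the depth rises at indices $i_1<\dots<i_k$ with $k\le K$, and there are at most $2N$ other indices. Sets of different depths have different closures, so $\mathrm{CL}(S_{i_j})\subsetneq\dots\subsetneq\mathrm{CL}(S_{i_1})$. Therefore $|S_{i_j}|\le M-(j-1)$, and
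$$\sum_i|S_i|\le2NM+\sum_{j=0}^{K-1}(M-j)=(2N+K)M-\binom K2.$$
Each trial costs at most $n$ membership tests and one update of the Closure Algorithm. □

### 3.1 Proof of Theorem 3.2

We use Auer's adversary for linear subspaces. Choosing vectors in general position instead of orthonormal ones makes his separate treatment of $M=2$ and of $K=M$ unnecessary.

Let $F$ be a field with at least $2M$ elements and let $X=F^M\setminus\{0\}$. Let $\mathcal C$ consist of the linear subspaces with $0$ removed. Then $M(\mathcal C)=M$.

Suppose $b_1,\dots,b_k$ is a basis of a subspace $V$, where $k\ge2$. There are $u_1,\dots,u_k\in V$ such that any $k$ of these $2k$ vectors are independent. To see this, take the Vandermonde vectors $(1,z,\dots,z^{k-1})$ for $2k$ distinct $z\in F$, and apply the isomorphism $F^k\to V$ that sends the first $k$ of them to the $b_i$. Give the $b_i$ one label and the $u_i$ the other. Then:

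(i) by Corollary 1.3(b), one of the $2k$ labeled vectors is a counterexample to any given hypothesis in $\mathcal C^{(*)}$;

(ii) the span of $k-1$ of the vectors contains none of the others.

We show by induction on $j=2,\dots,K$ that the adversary can give $2NM+\sum_{i=0}^{j-1}(M-i)$ counterexamples while maintaining the following invariant. Some concept with at most $j$ decreasing shells agrees with all but at most $N$ of the counterexamples. Its innermost shell $W$ has dimension $M-j+1$, and some basis of $W$ includes every counterexample point lying in $W$.

For $j=2$ take $V=F^M$, and use (i) to give $2M(N+1)-1$ counterexamples. Some vector $v$ among the $2M$ is used at most $N$ times. Let $W$ be the span of the other $M-1$ vectors that have the same label as $v$. Take the concept $\langle W\rangle$ if this label is $+$, and $\langle X,W\rangle$ otherwise. By (ii) it agrees with all the vectors except $v$, and the invariant holds.

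To pass from $j<K$ to $j+1$, take $V=W$ and $k=M-j+1\ge2$. Let the $b_i$ be the basis from the invariant, labeled by the current concept. Use (i) to give $k-1=M-j$ further counterexamples. Some $u_i$ is not used, and we append the span of the other $k-1$ vectors $u_i$ as a new shell. This reverses the label exactly on the new shell. By (ii), the counterexample points in that shell are precisely the $u_i$ just used. So the new counterexamples are all correct, the earlier ones are unaffected, and the invariant holds again.

The case $j=K$ is the theorem. □

## 4 Conclusion

Along a chain of closures with alternating labels, the depth in the target rises at every step that is not adjacent to a noisy example. This one fact bounds the errors of the PAC algorithm, the VC-dimension of its hypotheses and the mistakes of the on-line algorithm. It also supplies the counterexamples for the on-line lower bound.
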